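# A SADDLE POINT WHOSE SMALL MORSE PERTURBATIONS ALL HAVE LOCAL MINIMIZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A strict local minimizer of a smooth function cannot be destroyed by a small perturbation. This paper shows that the converse fails for generic smooth perturbations. We construct a polynomial, in a very large number of variables, with an isolated critical point that is not a local minimizer. Nevertheless, every Morse function sufficiently close to it in the $C^{11000}$ norm has a nondegenerate local minimizer near that point. The proof combines a linear criterion with a probabilistic construction of data satisfying it. We also show that this cannot happen at an isolated critical point of an analytic function that decreases along a regular analytic arc.

## 1. Introduction.

Stability theory in optimization, from Berge [1] onward, has looked for conditions under which minimizers survive a change in the problem. For local minimizers, Robinson [9, Theorem 3.3] reduced the matter to two conditions: a bounded strict local minimizing set, and a constraint qualification. Without constraints only the first remains, and one would like to know whether it is the only possible cause of persistence.

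Since the unperturbed function is one of its own perturbations, it is natural to ask this about typical perturbations. Let $f$ be analytic, with an isolated critical point at $0$. Suppose that every Morse function near $f$, in the smooth topology, has a local minimizer near $0$. Must $0$ be a local minimizer of $f$? Simple examples suggest so: $x^3-\varepsilon x$ has a local minimizer for $\varepsilon>0$, but $x^3+\varepsilon x$ has none.

Related questions have arisen in two fields. In optimization, one would like to perturb a degenerate saddle point into strict saddles, those with a direction of negative curvature, because descent methods can escape from these [3]. Ubl, Yazdani and Hale [11] observed that linear terms may create false minimizers in the process. They gave a function with two degenerate critical points for which every small nonzero linear term does so.

In singularity theory, Teissier [10, Problem D and the discussion following it] asks which operations of differential topology can be carried out by small deformations of a real singularity. The cancellation of minima [6, §8] is the simplest such operation. Gusein-Zade [4] removed topologically trivial critical points in two variables, and Vassiliev [12, §6] asks for the least number of critical points of a Morse deformation. We have not found the question above answered in these works or elsewhere.

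Our aim is to show that its answer is no. There is a polynomial with an isolated saddle point at which every sufficiently small Morse perturbation, however designed, creates a local minimizer. In particular, this saddle cannot be resolved into strict saddles alone. Section 2 gives a linear criterion for such behavior. Section 3 constructs a system of binomials, and Section 4 verifies the criterion for it. Section 5 contains the main result and a complementary positive one.

We end this section with notation. Following [9], a nonempty subset of an open set $\Omega$ is a *strict local minimizing set* for $F$ with respect to $\Omega$ if it is the set of minimizers of $F$ on $\operatorname{cl}\Omega$. If $F$ is continuous and $\Omega$ is bounded, such a set exists whenever some value of $F$ in $\Omega$ is below its minimum on the boundary.

Given positive weights $w_1,\dots,w_n$, the monomial $X^\alpha$ has weight $w(\alpha)=\sum w_i\alpha_i$. The span of the monomials of weight $k$ is $P_k$, which may be $\{0\}$. We put
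$$s\cdot x=(s^{w_i}x_i)_i,\qquad \|x\|_w=\max_i|x_i|^{1/w_i},\qquad S=\{x:\|x\|_w=1\}.$$

## 2. Persistence at a saddle point: a linear criterion.

In this section the weights are integers. Let $Q=(Q_1,\dots,Q_{n-1})$ with $Q_j\in P_{e_j}$. Write $(Q)$ for the ideal that these generate and $Z$ for their real zero set. Let $G,h\in P_W$, with $G=0$ on $Z$. We study
$$f=|Q|^2+G+\eta h+\sum_i x_i^R, \tag{2.1}$$
where $\eta>0$ is small and $R$ is an integer with $(R-1)\min_iw_i\ge W$.

The first term makes narrow valleys along $Z$. The term $\eta h$ decides which valleys descend from the origin. The term $G$ vanishes on the valley floors, but tilts them as soon as they are displaced.

Let $\Sigma$ be a finite subset of $Z\cap S$ at whose points the $\nabla Q_j$ are independent. Near each $\sigma\in\Sigma$ we can write $G=\mu\cdot Q$ with $\mu$ smooth. For an integer $\ell$ with $-W<\ell<0$, a *pair of order* $\ell$ is $(b,r)$ with $b_j\in P_{e_j+\ell}$ and $r\in P_{W+\ell}$. Its *response* is the function
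$$\mathcal R(\sigma)=r(\sigma)-\mu(\sigma)\cdot b(\sigma),\qquad \sigma\in\Sigma .$$
This is the usual Lagrange multiplier formula for the change in $G+r$ when $Q=0$ is replaced by $Q+b=0$.

The pair is *trivial* if there is a vector field $\xi=\sum\xi_i\partial_i$, with $\xi_i\in P_{w_i+\ell}$, such that all $b_j-\xi Q_j$ and $r-\xi G$ lie in $(Q)$. Trivial pairs form a subspace and have zero response. The grading of deformations by weight is borrowed from Pinkham [8].

The theorem has three assumptions. The first two fix the shape of $f$. The third says that every nontrivial change either digs into an ascending valley or blocks all the descending ones.

**THEOREM 2.1:** *In this setting, suppose that*

*(i) $2\max_i w_i<2e_j<W$ for each $j$;*

*(ii) $h$ has no zero on $Z\cap S$, and $\Sigma_-:=\{x\in Z\cap S:h(x)<0\}$ is a nonempty subset of $\Sigma$;*

*(iii) the response of each nontrivial pair is negative somewhere on $\Sigma\setminus\Sigma_-$, or positive everywhere on $\Sigma_-$.*

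*Then for all small $\eta>0$ the origin is a critical point of $f$, is not a local minimizer, and has the following property. For each bounded open neighborhood $U$ of $0$, every $F$ sufficiently close to $f$ in $C^R(U)$ has either a point in $U$ where $\nabla F$ and $\nabla^2F$ both vanish, or a strict local minimizing set with respect to an open set whose closure lies in $U$.*

PROOF: By (i), $\nabla f(0)=0$. For $\sigma\in\Sigma_-$ we have $f(s\cdot\sigma)=\eta h(\sigma)s^W+O(s^{W+1})$, so $0$ is not a local minimizer.

We first put $F$ into a normal form. For each $\ell$, fix a complement $\mathcal N_\ell$ to the trivial pairs of order $\ell$. Let $\Pi$ take a function to the part of weight less than $W$ of its Taylor expansion at $0$. Consider the equation
$$\Pi[F\circ(I-\xi)]=\Pi[c+\tilde Q^{\top}(I+B)\tilde Q+r],\qquad \tilde Q=Q+b+b^+ . \tag{2.2}$$
The unknowns are:

- a constant $c$, and $(b,r)=\sum_\ell(b_\ell,r_\ell)\in\bigoplus_\ell\mathcal N_\ell$;
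- polynomials $\xi_i$ with all weights less than $w_i$;
- polynomials $b_j^+$ with all weights in $[e_j,W)$;
- a symmetric matrix $B$ of polynomials with all weights less than $W$.

The map $I-\xi$ is triangular, hence a diffeomorphism. For $F=f$, equation (2.2) holds when all unknowns are zero. The derivative there of the right side minus the left is
$$\Pi\big[c+Q^\top BQ+2Q\cdot(b+b^++\xi Q)+r+\xi G+\eta\,\xi h\big].$$

We claim that for $\eta=0$ its image $\mathcal I$ contains every $P_k$ with $k<W$. It contains the constants, $\Pi((Q)^2)$, and $\Pi(\beta Q_j)$ for monomials $\beta$ of weight at least $e_j$. Decomposing an arbitrary pair $(b',r')$ of order $\ell$ shows that
$$2Q\cdot b'+r'\in\mathcal I+\big((Q)\cap P_{W+\ell}\big). \tag{2.3}$$

Suppose the claim holds for all weights between $k$ and $W$, where $k>0$. Let $\beta Q_j\in P_k$ with $\beta$ of weight less than $e_j$. Apply (2.3) with $\ell=k-2e_j$ and $r'=0$. Since $W+\ell>k$, we get $\beta Q_j\in\mathcal I$. Thus $(Q)\cap P_k\subset\mathcal I$. Now (2.3) with $b'=0$ gives $P_k\subset\mathcal I$, proving the claim by downward induction.

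The derivative remains surjective for small $\eta$. By the implicit function theorem, (2.2) has solutions tending to zero as $F\to f$ in $C^R$. We obtain
$$\hat F:=F\circ(I-\xi)-c=\tilde Q^\top(I+B)\tilde Q+G+r+E, \tag{2.4}$$
where $\Pi E=0$, and $E\to\eta h+\sum x_i^R$ in $C^R$ near $0$. If $(b,r)=0$, then (i) shows that $\hat F$ has no linear or quadratic terms. That is the first alternative of the theorem.

Suppose now that the conclusion fails along a sequence $\eta\to0$, each $\eta$ having its own $U$. The symbols $o$ and $O$ will refer to this sequence. Fix disjoint closed neighborhoods $V_\sigma$ of the points $\sigma\in\Sigma$ in $S$. Take them so small that $\mu$ is defined on $V_\sigma$ and $V_\sigma\cap Z=\{\sigma\}$. Let $S'$ be $S$ with the interiors of the $V_\sigma$, $\sigma\in\Sigma_-$, removed.

On $S'\cap Z$ we have $G+\eta h>0$. By (i) and compactness, we can therefore choose $0<\rho'\le\rho\le\eta$ such that
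$$\{\|x\|_w\le2\rho\}\subset U,\qquad f>(\rho')^W\ \text{ on }\rho\cdot S'.$$
Take an $F$ that violates the conclusion. Then $(b,r)\ne0$, and we put
$$\delta(s)=\max_\ell s^\ell\|(b_\ell,r_\ell)\|.$$
We may take $F$ so close to $f$ that the following hold:

- $\hat F>(\rho')^W$ on $\rho\cdot S'$, and $\delta(\rho')\le\eta$;
- the coefficients of $B$ and $b^+$ are at most $\eta$ in absolute value;
- $I-\xi$ maps the ball $\|x\|_w\le\rho$ into $U$, and $E=O(\eta\|x\|_w^W)$ on that ball.

The inequalities $\eta^{1/2}\le\delta(s)\le\eta^{1/4}$ define an interval in $(0,\rho')$ whose logarithmic length tends to infinity. Only boundedly many $s$ make two of the nonzero terms in the definition of $\delta$ equal. Choose $s_*$ in the interval so that its logarithmic distance from these points and from the endpoints tends to infinity. Put $\delta_*=\delta(s_*)$ and $(b^s,r^s)=\sum_\ell s^\ell(b_\ell,r_\ell)$.

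Along a subsequence one order $\ell$ dominates. Hence there is a unit vector $(\bar b,\bar r)\in\mathcal N_\ell$ with
$$(b^{\tau s_*},r^{\tau s_*})=\delta_*\tau^\ell\big[(\bar b,\bar r)+o(1)\big],\qquad\tau=1,2.$$
Let $\mathcal R$ be its response. Note that $\eta=o(\delta_*)$ and $\delta_*=o(1)$.

For $x=s\cdot u$ with $u\in S$ and $s_*\le s\le\rho$, write $\tilde Q_j(x)=s^{e_j}q_j$. Then $q=Q(u)+b^s(u)+O(\eta)$. Since $s^{2e_j-W}\ge1/\eta$, equation (2.4) gives
$$s^{-W}\hat F(s\cdot u)\ge\frac{|q|^2}{2\eta}+G(u)+r^s(u)-O(\eta). \tag{2.5}$$
On the boundary of $V_\sigma$ in $S$, $|Q|$ is bounded away from zero. Therefore
$$\hat F(s\cdot u)\ge s_*^W\qquad(u\in\partial V_\sigma,\ s_*\le s\le\rho). \tag{2.6}$$

On $V_\sigma$, substitute $G=\mu\cdot(q-b^s)+O(\eta)$ into (2.5). The right side is then at least
$$|q|^2/(4\eta)+r^s(u)-\mu(u)\cdot b^s(u)-O(\eta).$$
The first term here tends to infinity outside any fixed neighborhood of $\sigma$. Consequently, for $\tau=1,2$,
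$$\hat F\ge\delta_*s_*^W\big[\tau^{W+\ell}\mathcal R(\sigma)-o(1)\big]\quad\text{on }(\tau s_*)\cdot V_\sigma. \tag{2.7}$$
Conversely, since the $\nabla Q_j(\sigma)$ are independent, there are points $x_{\sigma,\tau}=(\tau s_*)\cdot(\sigma+o(1))$ at which $\tilde Q=0$. At these points (2.4) gives
$$\hat F(x_{\sigma,\tau})=\delta_*s_*^W\big[\tau^{W+\ell}\mathcal R(\sigma)+o(1)\big]. \tag{2.8}$$

We now apply (iii). If $\mathcal R(\sigma)<0$ for some $\sigma\notin\Sigma_-$, let
$$\Omega=\{s\cdot u:s_*<s<\rho,\ u\in\operatorname{int}V_\sigma\},\qquad x_*=x_{\sigma,2}.$$
If instead $\mathcal R>0$ on $\Sigma_-$, let
$$\Omega=\{\|x\|_w<\rho\}\setminus\bigcup_{\sigma\in\Sigma_-}\{s\cdot u:s\ge2s_*,\ u\in V_\sigma\},$$
and let $x_*=x_{\sigma,1}$, where $\sigma$ minimizes $\mathcal R$ on $\Sigma_-$.

In both cases $x_*\in\Omega$, and $2^{W+\ell}>1$. By (2.6)–(2.8) and the bound on $\rho\cdot S'$, the value $\hat F(x_*)$ is below the minimum of $\hat F$ on $\partial\Omega$. So $F$ has a strict local minimizing set with respect to $(I-\xi)(\Omega)$. This contradiction completes the proof.

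## 3. A system of binomials: construction.

Assumption (iii) is demanding. It calls for monomials whose weights almost never coincide, together with enough deliberate coincidences at weight $W$ to detect every displacement of $Z$. We begin with variables whose weights satisfy only long linear relations. We then impose those relations through trees of short binomials.

Fix the constants
$$g=101,\qquad K=g^2+1,\qquad A=3K,\qquad H=200A^3.$$
Let $d$ be a large integer, and put
$$D=g^{d+1},\qquad L=\lceil D/(400H)\rceil,\qquad N=4000HL,\qquad M=2^{L-1}.$$
Thus $10D\le N\le11D$. All statements in this section and the next hold for $d$ sufficiently large, and implied constants do not depend on $d$. We identify a variable with its unit exponent vector, and a set of variables with the sum of its elements.

The *pool* consists of variables $z_0,\dots,z_{N-1}$. Each will receive an integer weight $w_z$ and a *label* $\chi_z\in\mathbb F_2^L$. Together these define a homomorphism
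$$\zeta:\mathbb Z^N\to\Gamma:=\mathbb Z\times\mathbb F_2^L,\qquad \zeta(z)=(w_z,\chi_z).$$
The $2L$ *digits* of $\Gamma$ are the elements $(2^i,0)$ for $0\le i<L$, and the standard basis vectors of $\mathbb F_2^L$. Divide the pool into 1000 *reserves* of equal size. Divide each reserve into $2L$ *switches*, one for each digit. Each switch consists of two blocks of $H$ variables.

**LEMMA 3.1:** *The map $\zeta$ can be chosen with these properties.*

*a. All weights lie in $[M,1.004M]$. In each switch, $\zeta(\text{second block})-\zeta(\text{first block})$ is its digit.*

*b. No linear form with between $1$ and $H$ nonzero integer coefficients, each of absolute value at most $N^3$, vanishes on the weights. No sum of the labels of between $1$ and $H$ distinct variables is zero.*

PROOF: Treat the switches independently. For a switch whose digit has first coordinate $t$, center the weights of its blocks at $1.001M$ and $1.001M+t/H$. Choose all but one weight independently and uniformly among the integers within $M/H^2$ of their centers. Choose the corresponding labels independently and uniformly. Determine the last weight and label by the required difference. This gives (a).

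Each constraint involves $2H$ variables, so every form or sum in (b) depends nontrivially on the free choices. It therefore vanishes with probability $O(2^{-L})$. The number of forms and sums is polynomial in $L$, so (b) holds with positive probability. This completes the proof.

In particular, $\zeta$ is onto. Let $\Lambda=\ker\zeta$. For a set $Y$ of at most two pool variables, let $\Lambda_Y$ consist of the elements of $\Lambda$ whose coordinates in $Y$ vanish. It is a direct summand of $\Lambda$, of rank $N-1-|Y|$.

**LEMMA 3.2:** *There are subsets of the pool as follows.*

*a. Sets $T_1,\dots,T_{N-1}$ with $z_i\notin T_i$, such that the vectors $\lambda_i=Dz_i-T_i$ lie in $\Lambda$ and give a basis of $\Lambda/2\Lambda$. From any $z_i$ with $i\ge1$, every pool variable can be reached by steps that pass from a variable $z_j$ to an element of $T_j$.*

*b. At most $N^2$ pairs of disjoint sets $T_k',T_k''$, with*
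$$\zeta(T_k')=\zeta(T_k'')=(g^{d-1}Kw_{z_0},\chi_k).$$
*The $\chi_k$ are distinct and nonzero, none is a sum of at most 16 pool labels, and $\chi_1,\dots,\chi_L$ is a basis of $\mathbb F_2^L$. For each pool variable $p$, the differences $T_k'-T_k''$ of the pairs avoiding $p$ span $\Lambda_{\{p\}}\otimes\mathbb R$.*

PROOF: Call an element of $\Gamma$ a *target* if its first coordinate is in $[DM,1.005DM]$. The values of $\zeta$ required in (a) and (b) are targets.

Any set with at most $D/2$ elements can be completed to a set with a prescribed target value, using any 200 reserves disjoint from it. Indeed, first add the first blocks of one reserve. Then add variables from the other reserves until the missing weight lies in $[0,2^L)$. Finally, exchange blocks in the switches for the digits of what is missing.

Next, $\Lambda_Y$ is generated by its elements of the form $B-B'$, where $B,B'$ are disjoint sets contained in a union of three reserves. To see this, work modulo these elements, and fix two reserves avoiding $Y$. Their switches for the same digit have congruent block differences. Every variable outside $Y$ is congruent to the sum of the block differences for its digits. Twice the block difference for $2^i$ is congruent to that for $2^{i+1}$, when $i<L-1$. Twice the block difference for a label digit is congruent to zero. The quotient of the free group on the variables outside $Y$ is thus generated by one element and $L$ elements of order at most two, which map to the standard generators of $\Gamma$. So $\zeta$ is injective on this quotient, as claimed.

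Now fix a target and a subset $Y_0\subset Y$. Consider the sets $T$ with this target value and with $T\cap Y=Y_0$. Their differences generate $\Lambda_Y$: complete $B\cup Y_0$ using reserves that avoid $B\cup B'\cup Y$, and then replace $B$ by $B'$. If $Y_0$ is empty, differences of disjoint sets suffice, since another 200 reserves supply a third set disjoint from both.

This proves (b). We choose $N-2$ pairs successively for each $p$, and the labels can be prescribed as required because only polynomially many of the $2^L$ possibilities are excluded.

For (a), first choose $T_1$ containing $z_0,z_{N-2},z_{N-1}$ and avoiding $z_1$. For $2\le i\le N-2$, use $Y=\{z_{i-1},z_i\}$ and $Y_0=\{z_{i-1}\}$. For $i=N-1$, use $Y=\{z_i\}$ and $Y_0=\emptyset$. Each candidate for $\lambda_i$ has an odd $z_i$-coordinate. The candidates therefore span a subspace of $\Lambda/2\Lambda$ of dimension at least $N-|Y|\ge i$, and we can choose the $\lambda_i$ successively independent. The prescribed elements give the reachability assertion, since $T_{N-1}$ contains some $z_i$ with $1\le i\le N-2$. This completes the proof.

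Each set $T$ in Lemma 3.2 has between $(g-1)g^d$ and $(g+1)g^d$ elements. Over each we build a forest of new variables, called *nodes*. Level $j$ of the forest has $g^{d+1-j}$ nodes. The $g^d$ nodes of level 1 are the *bottom nodes*. Their sets of children partition $T$ into parts of size $g-1$, $g$ or $g+1$. Each node of higher level has $g$ children on the level below, and each node below the top has one parent.

There are two kinds of forest.

- The *defining forest* over $T_i$ has $d$ levels. Its $g$ top nodes are declared to be the children of $z_i$.
- The *test forests* over $T_k'$ and $T_k''$ have $d-1$ levels. Their top nodes have no parents. The sums $m_k'$ and $m_k''$ of their $g^2$ top nodes are the *test vectors*.

Let $n\le N^4$ be the total number of variables. Every variable $x\ne z_0$ now has a set $C_x$ of children, and we put $v_x=gx-C_x$. Counting $z_i$ as level $d+1$ of its defining forest, we have the telescoping identities
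$$\lambda_i=\sum_x g^{\operatorname{lev}(x)-1}v_x,\qquad g^{d-1}m-T=\sum_xg^{\operatorname{lev}(x)-1}v_x. \tag{3.1}$$
The first sum is over the $i$th defining forest and $z_i$. The second is over the test forest on $T$ with test vector $m$.

Give each node $x$ the weight $w(C_x)/g$, and the sum of the labels of its children. By (3.1), all $v_x$ have weight zero and all test vectors have weight
$$W:=Kw_{z_0}.$$
The ratio of any two weights is less than $1.03$. The $\lambda_i$ are linearly independent, so the common kernel of the $n-1$ vectors $v_x$ is $\mathbb Rw$. In particular, the $v_x$ are independent.

It remains to distribute each $T$ among its bottom nodes. For $u\in\mathbb Z^n$ and a bottom node $y$, put
$$c_u(y)=\sum_{y'}u_{y'}\,g^{-\operatorname{lev}(y')},$$
the sum being over $y$ and the nodes above it in its forest. Then
$$w(u)=\sum_{z\text{ in the pool}}u_zw_z+\sum_{y\text{ bottom}}c_u(y)\,w(C_y). \tag{3.2}$$
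In each forest select a most frequent value of $c_u$. Call the bottom nodes with any other value *exceptional* for $u$.

**LEMMA 3.3:** *The distribution can be chosen with these properties.*

*a. Two distinct variables have at most 8 common children.*

*b. In any nonempty family of at most $A^3$ bottom nodes, some pool variable is a child of exactly one member.*

*c. The sum of the labels of between 1 and 16 distinct variables is neither $0$ nor any $\chi_k$.*

*d. If $\|u\|_1\le A$ and $w(u)=0$, then each forest has fewer than $A^2$ exceptional nodes for $u$.*

PROOF: Fix the sizes of the parts, and distribute uniformly and independently in each forest. We show that each property fails with probability tending to zero.

Only bottom nodes can have common children. Two given ones have nine with probability $O(N^{-9})$, and there are at most $N^8$ pairs. This gives (a).

If a family of $k$ bottom nodes violates (b), expose their children one at a time. At least $50k$ of these repeat an earlier child. This has probability $O(N^{-50k})$, and there are at most $N^{4k}$ families.

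For the other parts we use the following observation. Let $B_1$ be a set of at most $A$ bottom nodes of one forest. Let $B_0$ be a disjoint set containing a fixed positive fraction of its bottom nodes. Condition on everything except how the children of $B_0\cup B_1$ are divided between $B_0$ and $B_1$. By Lemma 3.1(b), different divisions give the children of $B_1$ different total weights and different total labels. So either total takes a specified value with probability $O(N^{-100|B_1|})$.

For sets of pool variables, (c) already holds. Suppose the given set meets a forest, and choose a member of highest level there. Since $g>16$, there is a bottom node at or below it whose path to the top contains no other member. Let $B_1$ consist of this node. There is also a top node whose subtree contains no member. Let $B_0$ consist of the bottom nodes of that subtree. Under the conditioning, the sum in (c) is a constant plus the total label of the children of $B_1$. The failure probability is therefore $O(N^{64}N^2N^{-100})$.

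For (d), fix $u$ with $\|u\|_1\le A$ and with at least $A^2$ exceptional nodes in some forest. There $c_u$ has at most $A+1$ values. Let $B_1$ consist of $A$ exceptional nodes with a common value, and let $B_0$ consist of the nonexceptional bottom nodes. By (3.2), $w(u)=0$ has probability $O(N^{-100A})$. There are $O(N^{4A})$ choices of $u$. This completes the proof.

We can now define the data for Section 2:
$$Q_x=X^{gx}-X^{C_x}\quad(x\ne z_0),$$
$$G=\sum_k\omega^k\big(X^{m_k'}-X^{m_k''}\big),\qquad h=\big(L-\tfrac12\big)z_0^K-\sum_{k=1}^LX^{m_k'}. \tag{3.3}$$
The small number $\omega>0$ will be fixed in the next section. Multiplying all weights by $g^d$ makes them integers and changes none of the spaces involved, so we keep the present normalization.

## 4. The system of binomials: verification of the criterion.

We first show that the only short relations among the weights are those that we built in.

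**LEMMA 4.1:** *Let $u\in\mathbb Z^n$ satisfy $\|u\|_1\le A$ and $w(u)=0$. Then*
$$u=\sum_xn_xv_x+\sum_mn_m(m-Kz_0), \tag{4.1}$$
*where $m$ runs over the test vectors and all coefficients are integers. Moreover, there is a level $j\le d-2$ at all of whose nodes $n_x=0$.*

*Let $\varphi_m(\alpha)$ be the weight of the part of $\alpha$ supported on the nodes of level at least $j$ in the forest of $m$. Then $\varphi_m(u)=n_mW$.*

PROOF: In a forest with $t$ levels, the selected value of $c_u$ is an integer multiple of $g^{-t}$. Subtract from $u$ that integer multiple of $C_{z_i}-gz_i$ or of $m-Kz_0$, according to the kind of forest. The resulting vector $u'$ has weight zero. The function $c_{u'}$ is supported on the exceptional nodes for $u$, of which there are at most $A^3$.

Formula (3.2) for $u'$ is now a relation among at most $H$ pool weights. After multiplication by $g^d$, its coefficients are integers of size $O(N^2)$. By Lemma 3.1(b) they all vanish:
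$$u'_z=-\sum_{y:\,z\in C_y}c_{u'}(y)\qquad\text{for each pool variable }z.$$
If some values $c_{u'}(y)$ were not integers, Lemma 3.3(b), applied to those nodes, would contradict this equation. So all are integers.

For nodes, define $n_y$ from the top down. Put $gn_y=u_y'$ at top nodes, and $gn_y=u'_y+n_{\operatorname{parent}(y)}$ at the others. At bottom nodes this gives $n_y=c_{u'}(y)$. Hence $u'=\sum_{\text{nodes}}n_yv_y$. Reading the recursion upward shows that all $n_y$ are integers. This proves (4.1).

Choose a constant $k$ with $g^k>A+A^2$. Since $d$ is large, there are consecutive levels $j-k,\dots,j$ in $[1,d-2]$ that do not meet the support of $u$. A node $y$ of level $j$ has $g^k$ descendants at level $j-k$. The subtree of one of them contains no exceptional node and no node in the support of $u$. The recursion along a path from the bottom of that subtree to $y$ gives $n_y=0$.

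Finally, $\varphi_m(v_x)=0$ except for nodes $x$ of level $j$. Applying $\varphi_m$ to (4.1) completes the proof.

To *reduce* a nonnegative exponent vector at $x\ne z_0$ is to replace $gx$ in it by $C_x$. This preserves the monomial modulo $(Q)$. Reduction terminates, since there are finitely many monomials of each weight and the $v_x$ are independent. Different available steps commute, so every vector has a unique reduced form.

**LEMMA 4.2:** *Suppose that $\alpha,\beta\ge0$ and $\alpha-\beta=\sum n_xv_x$, with integer coefficients that vanish on some level of all the forests. Then $\alpha$ and $\beta$ have the same reduced form. In particular, this is so whenever $w(\alpha)=w(\beta)<W$.*

PROOF: We use the standard argument for acyclic Petri nets [7]. Every directed cycle of the parent–child relation passes through all levels. So, unless all coefficients vanish, some $x$ has $n_x\ne0$ and no parent with a nonzero coefficient. Then $\alpha_x-\beta_x=gn_x$, so one of $\alpha,\beta$ can be reduced at $x$ in a way that lowers $\sum|n_x|$. Induction gives the first assertion.

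For the second, apply Lemma 4.1 to $\alpha-\beta$. We have $|n_m|W=|\varphi_m(\alpha)-\varphi_m(\beta)|<W$, so all $n_m$ vanish. This completes the proof.

Fix an order $\ell$, and let
$$J=\{x\ne z_0:P_{gw_x+\ell}\ne\{0\}\}.$$
Thus $J$ indexes the binomials that a pair of order $\ell$ can change.

A *short form* of $\ell$ is an expression $\ell=w(\gamma)-w(\Delta)$, where $\Delta$ is a nonempty set of at most 8 variables and $\gamma\ge0$ involves none of them. Necessarily $\|\gamma\|_1\le8$. There is at most one short form. Indeed, given two, the vectors $\gamma_1+\Delta_2$ and $\gamma_2+\Delta_1$ are reduced and have equal weight, so they are equal.

**LEMMA 4.3:** *If $J$ is nonempty, one of the following holds.*

*a. $P_{W+\ell}=\{0\}$. Either $J$ has one element, or it consists of a node $p$ and its parent, and $\ell$ has a short form with $\Delta=\{p\}$.*

*b. $J=\{p\}$ for a top node $p$ of a test forest, and $\ell$ has a short form with $\Delta=\{p\}$.*

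*c. $\ell$ has a short form in which $\Delta$ consists of pool variables. For each $p\in\Delta$, every element of $J$ is $p$ or a parent of $p$. Also $P_{W+\ell}=\{0\}$ unless $\Delta=\{z_0\}$.*

PROOF: For $x\in J$, choose a reduced vector $\beta_x\ge0$ of weight $gw_x+\ell$. Then $\|\beta_x\|_1\le g+3$.

Suppose we add to $\beta_x$ a set $\alpha$ that is either some $C_{x'}$ or a test vector. Either the sum is reduced, or $\beta_x=(g-1)y+\gamma$ for some $y\in\alpha$, with $\|\gamma\|_1\le4$. In the latter case the reduced form is
$$\alpha-y+C_y+\gamma. \tag{4.2}$$

First let $x,x'$ be distinct elements of $J$. By Lemma 4.2, $\beta_x+C_{x'}$ and $\beta_{x'}+C_x$ have the same reduced form. By (4.2), it contains all but at most one of the children of $x$, hence at least 99 of them.

If $\beta_x+C_{x'}$ is not reduced, then $y=x$ in (4.2). Otherwise Lemma 3.3(a) would allow at most $8+8+4$ such children. Thus $x$ is a child of $x'$, and $\ell$ has a short form with $\Delta=\{x\}$. The same holds with $x$ and $x'$ exchanged.

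If both sums are reduced, then $\beta_x-C_x=\beta_{x'}-C_{x'}$. The negative part of this vector is a nonempty set of common children of $x$ and $x'$. It gives a short form with $\Delta$ in the pool.

In every case, each of $x,x'$ is $p$ or a parent of $p$, for every $p\in\Delta$. By uniqueness of the short form, this proves the lemma when $P_{W+\ell}=\{0\}$.

Now let $\pi\ge0$ have weight $W+\ell$, and let $x\in J$. Apply Lemma 4.1 to $\pi+gx-Kz_0-\beta_x$. Since $w(\beta_x)<W$, every $n_m$ is nonnegative. Since $w(\pi+gx)<2W$, their sum is at most one. By Lemma 4.2, $\pi+gx$ has the same reduced form $\kappa$ as $\alpha+\beta_x$, where $\alpha$ is $Kz_0$ or a test vector.

Top nodes of test forests are not children of any variable. So, by (4.2), $\kappa$ involves at most $g+4$ distinct variables that are children.

Reduce $\pi+gx$, beginning at $x$. If any other variable is reduced, consider the last two distinct variables reduced. All their children, with at most one exception, occur in $\kappa$. There are at least $2(g-1)-8-1>g+4$ of these, which is impossible. Thus only $x$ is reduced, and $\kappa\ge C_x$.

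If $\alpha+\beta_x$ is not reduced, then $\alpha$ is a test vector, and (4.2) with Lemma 3.3(a) gives $y=x$. So $x$ is a top node of a test forest and $\Delta=\{x\}$.

If $\alpha+\beta_x$ is reduced, then $\alpha$ contains a child of $x$, because $w(\beta_x)<w(C_x)$. So $\alpha=Kz_0$, $z_0\in C_x$, and $\beta_x\ge C_x-z_0$. This gives $\Delta=\{z_0\}$.

Since $x\in J$ was arbitrary, uniqueness of the short form yields (b) or (c). This completes the proof.

The next lemma says that the test vectors detect the displacements allowed by Lemma 4.3. For $\nu\in\mathbb R^n$, put
$$t_k(\nu)=\langle m_k'-m_k'',\nu\rangle,\qquad a_x(\nu)=\langle v_x,\nu\rangle.$$

**LEMMA 4.4:** *Suppose that all $t_k(\nu)$ vanish.*

*a. If at most one $a_x(\nu)$ is nonzero, then $\nu\in\mathbb Rw$.*

*b. If $p$ is a pool variable and $a_x(\nu)=0$ except at $p$ and its parents, then $\nu\in\mathbb Rw+\mathbb Rp$.*

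PROOF: In (b), apply (3.1) to the test pairs avoiding $p$. It shows that $\nu$ is orthogonal to $\Lambda_{\{p\}}$, hence proportional to $w$ on the pool outside $p$. Subtracting multiples of $w$ and $p$, which preserves the hypotheses, we may assume that $\nu$ vanishes on the pool.

In (a), suppose the nonzero $a_x$ belongs to a test forest. Then (3.1) makes $\nu$ orthogonal to all $\lambda_i$. Otherwise it makes $\nu$ orthogonal to all $\Lambda_{\{p\}}$. Again we may assume that $\nu$ vanishes on the pool.

In both cases, each defining forest with its root has at most one nonzero $a_x$, and so does each pair of test forests. Identity (3.1), or the difference of the two identities for a test pair, shows that this one also vanishes. Thus $\nu\in\mathbb Rw$, which completes the proof.

For each $x\neq z_0$, choose $\nu^x$ with $a_x(\nu^x)=1$ and all other $a_y(\nu^x)=0$. By Lemma 4.4(a), some $t_k(\nu^x)$ is nonzero. Fix $\omega>0$ so small that, for every $x$, the first nonzero term of $\sum_k\omega^k|t_k(\nu^x)|$ exceeds the sum of all the others.

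**PROPOSITION 4.5:** *The data (3.3), with $\Sigma=Z\cap\{\pm1\}^n$, satisfy the assumptions of Theorem 2.1.*

PROOF: Assumption (i) follows from the bound $1.03$ on the ratios of weights.

Let us determine $Z$. If a variable is nonzero at a point of $Z$, so are its children. By Lemma 3.2(a), if some $z_i$ with $i\ge1$ is nonzero, then all pool variables are nonzero, and hence so are all nodes. Otherwise all nodes vanish and the point lies on the $z_0$-axis.

At a point of $Z$ with no zero coordinate, the logarithms of the absolute values are orthogonal to all $v_x$. The point is therefore $s\cdot\sigma$ for some $s>0$ and $\sigma\in\Sigma$. Independence of the $v_x$ gives independence of the $\nabla Q_x(\sigma)$.

Since $g$ is odd, the sign of each node is the product of the signs of its children. The signs on the pool are restricted only by $\sigma^{\lambda_i}=1$. The $\lambda_i$ generate $\Lambda$ modulo $2\Lambda$, so
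$$\Sigma\cong\operatorname{Hom}(\Gamma,\{\pm1\}),\qquad|\Sigma|=2^{L+1}.$$
Each monomial restricts to a character of this group, and the character is nontrivial if the total label of the monomial is nonzero.

As $K$ is even, $X^{m_k'}$ and $X^{m_k''}$ both restrict to the character determined by $(0,\chi_k)$, which we also call $\chi_k$. Hence $G=0$ on $Z$. On the axis, $h>0$ away from the origin. On $\Sigma$ we have $h=L-\frac12-\sum_{k\le L}\chi_k$. This equals $-\frac12$ at exactly two points and is positive elsewhere. Thus (ii) holds, with $|\Sigma_-|=2$.

For (iii), we use a simple observation. A function whose sign is plus or minus a character is either positive everywhere, or negative on at least half of $\Sigma$. In both cases it meets the requirement of (iii).

Let $(b,r)$ be a nontrivial pair of order $\ell$. By Lemma 4.2, modulo $(Q)$ the polynomial $r$ is a multiple of one monomial, and $b_x\equiv a_xX^{\beta_x}$ for $x\in J$. Put $a_x=0$ for $x\notin J$. If all $a_x$ vanish, then $\mathcal R$ is a nonzero multiple of a character, and we are done.

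Otherwise, Lemma 4.2 shows that the character $\psi(\sigma)=\sigma^{\beta_x-gx}$ is the same for all $x\in J$. Choose $\nu$ with $a_x(\nu)=a_x$ for all $x$. The vector with coordinates $\psi(\sigma)\sigma_i\nu_i$ has inner product $b_x(\sigma)$ with $\nabla Q_x(\sigma)$. Its inner product with $\nabla G(\sigma)$ is therefore $\mu(\sigma)\cdot b(\sigma)$, and we get
$$\mathcal R=r-\psi\sum_k\omega^kt_k(\nu)\chi_k\quad\text{on }\Sigma. \tag{4.3}$$
Whenever the short form has $\Delta=\{p\}$, the vector field $X^\gamma\partial/\partial p$ gives a trivial pair with coefficients $a_x=\langle v_x,p\rangle$. We now go through the cases of Lemma 4.3.

In case (a), $r=0$. After subtracting a trivial pair if necessary, exactly one $a_x$ is nonzero. By (4.3) and the choice of $\omega$, the sign of $\mathcal R$ is plus or minus a character.

In case (b), subtracting a trivial pair makes all $a_x$ zero, and this case has been treated.

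In case (c), $\psi(\sigma)=\sigma^{\gamma-\Delta}$. Also $r=a_0\psi$ on $\Sigma$ for a constant $a_0$: either $r=0$, or $r$ is congruent to a multiple of $z_0^{K-1}X^\gamma$. By Lemma 3.3(c), the characters $\psi$ and $\psi\chi_k$ are nontrivial, and they are distinct.

Suppose that $\mathcal R$ were identically zero. Then $r\in(Q)$ and all $t_k(\nu)=0$. By Lemma 4.4(b), $\nu\in\mathbb Rw+\mathbb Rp$ for each $p\in\Delta$. If $|\Delta|\ge2$, all $a_x$ vanish. If $\Delta=\{p\}$, the pair is congruent to a multiple of the one given by $X^\gamma\partial/\partial p$, since $G$ involves no pool variable. Either way the pair is trivial, a contradiction.

Thus $\mathcal R$ is a nonzero combination of at most $N^2+1$ nontrivial characters. It has mean zero, and each coefficient is at most the mean of $|\mathcal R|$ in absolute value. If $\mathcal R$ is negative on a fraction $\theta$ of $\Sigma$, it follows that
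$$\max|\mathcal R|\le(N^2+1)\operatorname{mean}|\mathcal R|\le2(N^2+1)\,\theta\max|\mathcal R|.$$
So $\mathcal R$ is negative at no fewer than $2^L/(N^2+1)>2$ points. One of these lies outside $\Sigma_-$. This completes the proof.

## 5. Persistence without a local minimizer: main result.

We now combine the criterion with the construction.

**THEOREM 5.1:** *There are an integer $n$ and a real polynomial $f$ of degree $R=11000$ on $\mathbb R^n$ with the following properties.*

*a. The origin is a critical point of $f$, and $f$ has only finitely many complex critical points. In some neighborhood of the origin $f$ has no local minimizer.*

*b. For each bounded open neighborhood $U$ of $0$ there is $\varepsilon>0$ with this property. Let $\|F-f\|_{C^R(U)}<\varepsilon$, and suppose that $\nabla F$ and $\nabla^2F$ have no common zero in $U$. Then $F$ has a compact strict local minimizing set in $U$.*

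*In particular, every Morse function on $U$ within $\varepsilon$ of $f$ has a nondegenerate local minimizer in $U$.*

PROOF: Use the data (3.3) in (2.1), with $\eta$ small. We have $W\le1.03K\min_iw_i\le(R-1)\min_iw_i$, so Proposition 4.5 and Theorem 2.1 apply. They give (b), and show that $0$ is a critical point but not a local minimizer.

The terms of $f$ other than $\sum x_i^R$ have degree at most $K<R$. Thus $\partial_if=Rx_i^{R-1}$ plus terms of lower degree, and these polynomials have finitely many common complex zeros. So $0$ is an isolated critical point, which gives (a).

A Morse function satisfies the hypothesis of (b), and all its local minimizers are nondegenerate. This completes the proof of Theorem 5.1.

The theorem applies to every smooth family through $f$, including a versal unfolding: all Morse members with small parameter have a local minimizer near $0$. By Sard's theorem, it also shows that for every $F$ near $f$, almost every small linear term added to $F$ yields a nondegenerate local minimizer. The hypothesis on $\nabla F$ and $\nabla^2F$ cannot be dropped, as $F=f$ shows.

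The descending valleys of $f$ follow singular curves. The next result shows that some such feature is necessary. Its proof uses the familiar monotonicity of a penalty term along a path of minimizers [2].

**PROPOSITION 5.2:** *Let $f$ be real analytic near $0$, with an isolated critical point there. Suppose that an analytic arc $\gamma$ has $\gamma(0)=0$, $\gamma'(0)\ne0$, and $f(\gamma(t))<f(0)$ for small $t>0$. Then, on some closed ball about $0$, $f$ is a $C^\infty$ limit of Morse functions all of whose critical points are strict saddles.*

PROOF: Call a critical point *semidefinite* if its Hessian is positive semidefinite. Having no such point in a compact set is a $C^2$-open condition, and Morse functions are dense. So it suffices to approximate $f$ by functions with no semidefinite critical point.

Choose analytic coordinates $x=(t,y)$ in which $\gamma$ is the $t$-axis. Put $\phi=|y|^2$ and $f_\varepsilon=f+\varepsilon\phi$. We claim that on a fixed small ball, for all small $\varepsilon>0$, only $0$ can be a semidefinite critical point of $f_\varepsilon$.

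We use the curve selection lemma [5]: a point in the closure of a semianalytic set is the endpoint of an analytic arc lying otherwise in that set. If the claim fails, it gives an arc $(x(s),\varepsilon(s))\to(0,0)$ of semidefinite critical points, with $x(s)\ne0$, $\varepsilon(s)>0$ and $\varepsilon'(s)>0$ for small $s>0$. Differentiating the equation $\nabla f_\varepsilon=0$ and multiplying by $x'$ gives
$$\varepsilon'\,(\phi\circ x)'=-x'^{\top}\nabla^2f_\varepsilon\,x'\le0.$$
Hence $\phi\circ x=0$. Then $\nabla f(x(s))=0$, contradicting isolation. This proves the claim.

If $\nabla^2f_\varepsilon(0)$ is not positive semidefinite, we are done. Otherwise, after doubling $\varepsilon$, we may assume that its $y$-block is positive definite. Minimizing locally over $y$ then gives an analytic function
$$k(t)=f(0)+at^j+\cdots,\qquad j\ge2,$$
and $a<0$ because of the arc.

Let $\delta>0$ be small. If $j$ is odd, $k-\delta t$ has no critical point in a fixed neighborhood of $0$. If $j$ is even, $k-\delta t^2$ has negative second derivative there. Subtracting the same term from $f_\varepsilon$ therefore leaves no semidefinite critical point near $0$. By openness, none appears elsewhere in the ball. This completes the proof.

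The first part of this argument also applies, with $\phi=|x|^2$, to the polynomial of Theorem 5.1. It shows that $f+\varepsilon|x|^2$ has just one semidefinite critical point near $0$, a nondegenerate local minimizer. So the least number of local minimizers near $0$ among small Morse perturbations of $f$ is exactly one.

Our construction is probabilistic, and its dimension is enormous. We have made no attempt to reduce the dimension, the degree or the order of smoothness, and we do not know the least dimension in which Theorem 5.1 has an analogue.
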